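# A Short Proof Connecting Qafny and Hoare Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tagba and Potanin translate the Qafny quantum proof system into Hoare logic with arrays, and state that the translation is complete, sound and of polynomial size. We give a short proof based on one function, which adds up the basis-kets stored in an array. This function is onto and commutes with every translated operation, so a translated triple is valid exactly when the quantum triple is true. A direct induction shows that the true triples are exactly those that Qafny's rules derive. The proof covers their whole language, including nested quantum conditionals and measurement inside loops with symbolic bounds, and it gives linear size bounds. We take assertions to be first-order formulas over numbers and arrays, with the usual consequence rule. The translation is theirs with a flat array layout, assertions read up to equality of sums, and corrected Hadamard and measurement code. A three-statement example shows that the code as printed is unsound.

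## 1 Introduction

A run of a quantum program reveals one random sample from a state with exponentially many amplitudes, so confidence in such a program must come mostly from proof. Several proof systems serve this purpose, among them quantum Hoare logic [7] and Qafny [2]. Classical verifiers are far more mature, and Qafny has been compiled to one of them, Dafny [2, 3]. This raises the question of whether the classical verdict agrees with the quantum one.

Li, Tagba and Potanin [1] address the question with a translation into Hoare logic with arrays. A quantum state becomes an array of basis-kets, and a quantum operation becomes a few aggregate operations on that array. Their main result has three parts: derivable triples have valid translations, triples with valid translations are derivable, and the translation is small. Their argument uses eleven lemmas on individual operations, five derivations in an appendix, and a theorem that eliminates separating conjunction. Much of this work tracks where each basis-ket sits in a multi-dimensional array.

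In this paper, we ignore those positions. If an array $A$ has entries $(z_i,c_i)$, each an amplitude and a basis vector, put

$$D(A)=\sum_{i<|A|} z_i\,|c_i\rangle .$$

We translate an assertion by substituting $D(A)$ for the quantum state, and prove

$$\text{Qafny derives the triple}\iff\text{the triple is true}\iff\text{its translation is valid}.$$

The authors of [1] avoid passing through the semantics, because turning an assertion into a state and back may list exponentially many kets. That cost does not arise here. The translation is a syntactic substitution, and the semantics appears only in its correctness proof.

### 1.1 Contributions and Roadmap

The paper [1] describes its predicate transformers in words and does not fully delimit its assertion language. Section 4 fixes both, using first-order formulas over numbers and arrays and allowing every true implication in the consequence rule. In that setting we obtain the following.

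- We show that the printed translation needs a correction, and list our changes to it (Section 3).
- We prove that the rules derive exactly the true triples (Section 5). The argument is Cook's [6], with one additional observation for quantum conditionals.
- We replace the operation-by-operation derivations with one lemma about $D$, an abstraction function in Hoare's sense [5] (Section 6). Completeness, soundness and linear size bounds for the corrected translation follow (Section 7).

No lemma of [1] and no metatheorem of [2] is used.

## 2 Background

***Quantum Data.*** A *locus* $\eta$ is a list of $|\eta|$ distinct qubits, given by ranges $y[a_1,a_2)$ whose bounds may contain classical variables. A *basis vector* $c$ is a finite partial map from qubits to bits. We write $c[\eta]$ for the number spelled by the bits at $\eta$, reading a missing bit as $0$. The basis vector $c[\eta\leftarrow k]$ has those bits set to spell $k$, and $c\setminus\eta$ has them removed.

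A *vector* $v=\sum_c v[c]\,|c\rangle$ is a finite table of complex amplitudes, with $\|v\|^2=\sum_c|v[c]|^2$. For vectors on disjoint sets of qubits, $\otimes$ is the bilinear extension of $|c\rangle\otimes|d\rangle=|c\cup d\rangle$. The bracket $[B]$ is $1$ if $B$ holds and $0$ otherwise.

***Quantum Computation and Measurement.*** A *ket map* is a linear map given by four expressions $t,m,\alpha,\beta$:

$$K|c\rangle=[t(c)]\sum_{k<m}\alpha(c,k)\,|\beta(c,k)\rangle. \tag{1}$$

Every linear map we need has this form.

| $K$ | $t(c)$ | $m$ | $\alpha(c,k)$ | $\beta(c,k)$ |
|---|---|---|---|---|
| oracle on $\eta$ with permutation $f$ and phase $g$ | true | $1$ | $g(c[\eta])$ | $c[\eta\leftarrow f(c[\eta])]$ |
| $\mathtt H$ on $\eta$ | true | $2^{\lvert\eta\rvert}$ | $(-1)^{c[\eta]\cdot k}/\sqrt m$ | $c[\eta\leftarrow k]$ |
| $\mathtt{QFT}^{\pm1}$ on $\eta$ | true | $2^{\lvert\eta\rvert}$ | $e^{\pm2\pi\mathrm i\,c[\eta]k/m}/\sqrt m$ | $c[\eta\leftarrow k]$ |
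| $\Pi_b$, projection on a test $b$ | $b(c)$ | $1$ | $1$ | $c$ |
| $M_x$, outcome $x$ on $\eta$ | $c[\eta]=x$ | $1$ | $1$ | $c\setminus\eta$ |
| $S_r$, rescaling | true | $1$ | $1/\sqrt r$ | $c$ |

The dot in the Hadamard row is the bitwise inner product.

***Hoare Logic with Array Theory.*** Assertions are first-order formulas over integers, real and complex numbers, tuples and finite arrays. Terms include finite sums and array comprehensions. Basis vectors and vectors are finite tables, so they are ordinary data in this language.

A triple $\{P\}\,e\,\{Q\}$ is *valid* if every completed run of $e$ from a state satisfying $P$ ends in a state satisfying $Q$. We use Hoare's rules [4] and two standard commands. The command $\mathtt{havoc}\ x$ gives $x$ an arbitrary value, and $\mathtt{assume}\ B$ discards the run if $B$ fails. Their axioms are

$$\{\forall x.\,Q\}\ \mathtt{havoc}\ x\ \{Q\}\qquad\qquad\{B\Rightarrow Q\}\ \mathtt{assume}\ B\ \{Q\}.$$

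The loop $\mathtt{for}\ j\in[a_1,a_2)\,\{e\}$ means $j:=a_1;\ \mathtt{while}\ j<a_2\ \{e;\ j:=j+1\}$.

## 3 Overview

Our running example is the true triple

$$\{y[0]\mapsto|0\rangle\}\quad y[0]\leftarrow\mathtt H;\ \ y[0]\leftarrow\mathtt H;\ \ r,x:=\mathtt{measure}(y[0])\quad\{x=0\wedge r=1\},$$

where $x$ receives the outcome and $r$ its probability. As in [1], each gate replaces an array entry by two entries:

$$[(1,0)]\ \to\ [(\tfrac1{\sqrt2},0),(\tfrac1{\sqrt2},1)]\ \to\ [(\tfrac12,0),(\tfrac12,1),(\tfrac12,0),(-\tfrac12,1)].$$

The first and last arrays differ, but $D$ sends both to $|0\rangle$.

**Why a correction is needed.** The measurement code in [1, §7.4] keeps the entries that match the outcome and sets $r$ to $\sqrt{\sum_i|z_i|^2}$. Here it allows both outcomes and always gives $r=1/\sqrt2$. If one follows the displayed definition of `ampN` in [1, §7.2], which omits the Hadamard normalization described in the prose, it gives $r=\sqrt2$. Either way, the printed translation certifies the false post-condition $r\ne1$. Amplitudes of equal basis vectors must be added before they are squared.

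**Changes to the translation.** We depart from [1] in three ways.

1. Measurement computes $\|D(A)\|^2$ on the selected entries and discards outcomes of probability zero. The Hadamard code includes its normalization.
2. Assertions constrain $D(A)$ rather than individual entries. The paper [1] already identifies arrays that differ in order, and its running example also collects terms.
3. The state is one flat array, rather than one multi-dimensional array per locus. Guard bits stay in place during a conditional. Thus merging loci needs no code, and no dimensions need padding.

**The main theorems.** The following correspond to Propositions 3.1–3.3 of [1]. They concern the rules of Section 4 and the corrected translation, and are proved in Section 7.2.

**Proposition 3.1 (Translation Completeness).** Every derivable Qafny triple has a translation that is valid, and derivable in Hoare logic.

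**Proposition 3.2 (Translation Soundness).** A well-typed Qafny triple whose translation is valid is true, and is derivable with the same pre- and post-condition.

**Proposition 3.3 (Translation Size).** Each Qafny statement contributes at most five target statements. Translated programs, translated assertions and the proof skeleton of each target statement have linear size.

## 4 The Source Proof System: Qafny

### 4.1 Syntax and Semantics

The language is that of [1, §4.1]:

$$\mu::=\mathtt{skip}\mid x:=a\mid\eta\leftarrow op\mid r,x:=\mathtt{measure}(\eta)\mid\mathtt{if}\,(b)\,\mu\mid\mu;\mu\mid\mathtt{for}\ j\in[a_1,a_2)\,\{\mu\}.$$

Here $op$ is an oracle, $\mathtt H$ or $\mathtt{QFT}^{\pm1}$, and $U$ denotes its ket map on $\eta$. A guard $b$ is a test on basis vectors. A comparison guard such as $(a_1<a_2)\,@\,y[a]$ first adds the comparison bit to $y[a]$ modulo $2$. We read such a conditional as that oracle followed by $\mathtt{if}\,(y[a])\,\mu$. We omit the optional invariant annotations, which do not affect runs.

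Programs are well typed, and in particular well scoped. A loop index does not occur in its bounds. A loop body assigns neither the index nor a variable of the bounds. The variables $r,x$ of a measurement are distinct and do not occur in $\eta$.

A *state* gives values to the classical variables, including logical ones, and to a vector variable $\psi$ that holds the quantum state. Classical constructs run as usual. The quantum constructs run as follows, where $w$ is local to its conditional:

$$
\begin{array}{ll}
\eta\leftarrow op: & \psi:=U\psi\\[2pt]
\mathtt{if}\,(b)\,\mu: & w:=\Pi_{\neg b}\psi;\ \ \psi:=\Pi_b\psi;\ \ \mu;\ \ \psi:=w+\psi\\[2pt]
r,x:=\mathtt{measure}(\eta): & \mathtt{havoc}\ x;\ \ \psi:=M_x\psi;\ \ r:=\|\psi\|^2;\ \ \mathtt{assume}\ r>0;\ \ \psi:=S_r\psi
\end{array}\tag{2}
$$

These are the standard meanings of a gate, a controlled operation and a measurement.

### 4.2 State Predicates and Qafny Triples

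An assertion is a formula of Section 2 in which $\psi$ may occur. Qafny's two special forms are abbreviations:

$$
\begin{aligned}
\eta\mapsto\textstyle\sum_{\bar\jmath}z_{\bar\jmath}\,|k_{\bar\jmath}\rangle\quad&\text{means}\quad\forall c.\ \psi[c]=\textstyle\sum_{\bar\jmath}\big[c=\emptyset[\eta\leftarrow k_{\bar\jmath}]\big]\,z_{\bar\jmath},\\
\varphi*\theta\quad&\text{means}\quad\exists u,v\text{ on disjoint qubits}.\ \ \varphi[u/\psi]\wedge\theta[v/\psi]\wedge\psi=u\otimes v .
\end{aligned}\tag{3}
$$

A triple $\{\varphi\}\,\mu\,\{\varphi'\}$ is *true* if it is valid for the runs just defined. A claim about one chosen measurement outcome $k$ is written $x=k\Rightarrow\cdots$.

Qafny triples also carry a type environment. It groups the qubits into loci and gives each locus a type $\mathtt{EN}(n)$, where $n$ counts summation signs. This records how a vector is written. Rewriting it in another form is an implication between assertions, as in lines 3–4 of [1, Figure 3], so we suppress the environment. Any assertion $\theta$ about the vectors on a list $L$ of qubits can be written with one locus of type $\mathtt{EN}(1)$, namely as $\exists f.\ \theta[q/\psi]\wedge L\mapsto q$ with $q=\sum_{k<2^{|L|}}f[k]\,|k\rangle$.

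The axioms are

$$\{\varphi\}\ \mathtt{skip}\ \{\varphi\}\qquad\{\varphi[a/x]\}\ x:=a\ \{\varphi\}\qquad\{\varphi[U\psi/\psi]\}\ \eta\leftarrow op\ \{\varphi\}$$

$$\big\{\forall x,r.\ \ r=\|M_x\psi\|^2>0\ \Rightarrow\ \varphi[S_rM_x\psi/\psi]\big\}\ \ r,x:=\mathtt{measure}(\eta)\ \ \{\varphi\}.$$

The rules are

$$\frac{\varphi\Rightarrow\theta\qquad\{\theta\}\,\mu\,\{\theta'\}\qquad\theta'\Rightarrow\varphi'}{\{\varphi\}\,\mu\,\{\varphi'\}}\ \text{Con}\qquad\qquad\frac{\{\varphi\}\,\mu_1\,\{\theta\}\qquad\{\theta\}\,\mu_2\,\{\varphi'\}}{\{\varphi\}\,\mu_1;\mu_2\,\{\varphi'\}}\ \text{Seq}$$

$$\frac{\{I\wedge a_1\le j<a_2\}\ \mu\ \{I[j+1/j]\}}{\{I[a_1/j]\}\ \mathtt{for}\ j\in[a_1,a_2)\,\{\mu\}\ \{I\wedge j=\max(a_1,a_2)\}}\ \text{Loop}$$

$$\frac{\{\Pi_bw=0\wedge\Pi_{\neg b}\psi=0\wedge\varphi[(w+\psi)/\psi]\}\ \mu\ \{\varphi'[(w+\psi)/\psi]\}}{\{\varphi\}\ \mathtt{if}\,(b)\,\mu\ \{\varphi'\}}\ \text{If}$$

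$$\frac{\{\exists v.\ \varphi[v/\psi]\wedge\psi=\Pi_bv\}\ \mu\ \{\theta\}}{\{\varphi\}\ \mathtt{if}\,(b)\,\mu\ \{\exists v,u.\ \varphi[v/\psi]\wedge\theta[u/\psi]\wedge\psi=\Pi_{\neg b}v+u\}}\ \text{P-If}$$

$$\frac{\{\varphi\}\,\mu\,\{\varphi'\}}{\{\varphi*\theta\}\,\mu\,\{\varphi'*\theta\}}\ \text{Frame}$$

The side conditions are as follows.

- In Con, the implications hold in all states.
- In If, $w$ is a fresh logical variable.
- In P-If, $\mu$ assigns no classical variable of $\varphi$ or $b$.
- In Frame, $\mu$ assigns no classical variable of $\theta$, and neither reads nor writes a qubit of the vectors that $\theta$ describes. If $\mu$ measures, those vectors have norm one, as quantum states do.

These are the rules of [1, §5 and §7], together with the standard rules for skip, assignment and consequence. We have written the transformers $\mathcal M,\mathcal F,\mathcal U$ as formulas. Rule If is the generalized conditional rule on which [1, §7.3] bases its translation. As there, the body's assertions concern the kets set aside, here $w$, together with the kets being worked on. Rule Loop displays the step from $j$ to $j+1$ that [1, §7.5] gives in prose.

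## 5 Derivability and Truth

**Lemma 5.1 (Exact Rules).** The pre-condition of each axiom holds in a state if and only if every run from that state ends in the post-condition. The premise of If is true if and only if its conclusion is true.

*Proof.* The first three axioms are the usual ones for skip and assignment. By (2), a measurement has one run for each $x$ such that $r=\|M_x\psi\|^2$ is positive, and that run ends with the vector $S_rM_x\psi$. The fourth axiom quantifies over exactly these runs.

For If, the maps $\Pi_b$ and $\Pi_{\neg b}$ are complementary projections. Hence the pairs $(w,\psi)$ with $\Pi_bw=0=\Pi_{\neg b}\psi$ are exactly the pairs $(\Pi_{\neg b}v,\Pi_bv)$, where $v=w+\psi$. The body does not change $w$. So both triples say that, whenever $v$ satisfies $\varphi$ and $\mu$ runs from $\Pi_bv$ to $u$, the final state with vector $\Pi_{\neg b}v+u$ satisfies $\varphi'$. ∎

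**Lemma 5.2 (Derivable Means True).** A triple is derivable if and only if it is true. A true triple has a derivation without P-If or Frame.

*Proof.* **Derivable triples are true.** Lemma 5.1 handles the axioms and If. Con, Seq and Loop are classical Hoare rules, for which $\psi$ is one more variable. For P-If, take $v$ to be the initial vector and $u$ the output of the body.

For Frame, consider a run from $u\otimes v$, where $u$ satisfies $\varphi$ and $v$ satisfies $\theta$. Each ket map $K$ applied in the run ignores the qubits of $v$, so (1) gives $K(u'\otimes v)=(Ku')\otimes v$. Tensoring with $v$ also preserves sums, and it preserves norms if $\mu$ measures. The run is therefore a run from $u$ with every vector tensored with $v$. At its end, the first factor satisfies $\varphi'$ and $v$ still satisfies $\theta$.

**Reachable states are definable.** Let $s$ be the tuple consisting of $\psi$ and the program variables. Runs change nothing else. By induction on $\mu$, there is a formula $R_\mu(s,s')$ saying that $\mu$ can run from $s$ to $s'$. Assignments, havoc and assume are described directly. For a sequence, including those in (2), conjoin the formulas of the steps and existentially quantify the intermediate and local values.

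For a loop, let $T(s,s')$ say that there is a finite array of tuples such that:

- the first is $s$ with $j$ set to $a_1$, and the last is $s'$;
- each tuple but the last satisfies $j<a_2$ and leads to the next by the body followed by $j:=j+1$.

Then $T$ describes the visits to the loop test, and adding that $j\ge a_2$ holds in $s'$ gives $R_\mu$. The states reachable from $\varphi$ by $\mu$ are now defined by $\exists s_0.\ \varphi[s_0/s]\wedge R_\mu(s_0,s)$. Using $T$ instead defines the states reachable at a loop test.

**True triples are derivable.** Let $\{\varphi\}\,\mu\,\{\varphi'\}$ be true. We use induction on $\mu$.

- *Atomic statement.* By Lemma 5.1, $\varphi$ implies the pre-condition of the axiom for $\varphi'$. Apply Con.
- *Conditional.* By Lemma 5.1, the premise of If is true, hence derivable. Apply If.
- *Sequence.* Let $\theta$ define the states reachable from $\varphi$ by $\mu_1$. Both premises of Seq are true, hence derivable.
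- *Loop.* Let $I$ define the states reachable from $\varphi$ at the loop test. One more iteration leads to another such state, so the premise of Loop is true, hence derivable. Also $\varphi\Rightarrow I[a_1/j]$. A state satisfying $I\wedge j=\max(a_1,a_2)$ ends a run from $\varphi$, so it satisfies $\varphi'$. Apply Loop and Con. ∎

## 6 The Intermediate Representation

The target program stores the quantum state in an array $A$ of pairs $(z_i,c_i)$. Basis vectors may repeat, and their order is arbitrary. We use three aggregate operations: concatenation $\mathtt{concat}(W,A)$, and

$$
\begin{aligned}
\mathtt{apply}_K(A)&=\big[\,(z_i\,\alpha(c_i,k),\ \beta(c_i,k))\ :\ i<|A|,\ k<m,\ t(c_i)\,\big],\\
\mathtt{norm}(A)&=\sum_{i,k<|A|}[c_i=c_k]\ z_i\,\overline{z_k}.
\end{aligned}
$$

The operation $\mathtt{apply}_K$ packages primitives of the language HLIR of [1]. It is `mapN` for oracles and $S_r$, and `filterN` for $\Pi_b$. For $M_x$ it is `filterN` followed by `locateN`. For $\mathtt H$ and $\mathtt{QFT}$ it is the sequence `copyN`, `enumN`, `ampN`, normalized and flattened. The operation $\mathtt{norm}$ replaces `sqrtSum`, whose sum has only the terms with $i=k$.

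**Lemma 6.1 (Summing the Array).** Every vector equals $D(A)$ for some $A$. For all arrays $A,W$ and every ket map $K$,

$$D(\mathtt{apply}_K(A))=K\,D(A),\qquad D(\mathtt{concat}(W,A))=D(W)+D(A),\qquad\mathtt{norm}(A)=\|D(A)\|^2 .$$

*Proof.* To obtain $v$, list the pairs $(v[c],c)$ with $v[c]\neq0$. By (1) and linearity,

$$D(\mathtt{apply}_K(A))=\sum_iz_i\,[t(c_i)]\sum_{k<m}\alpha(c_i,k)\,|\beta(c_i,k)\rangle=\sum_iz_i\,K|c_i\rangle=K\,D(A).$$

The second identity splits a sum in two. The third expands the inner product of $D(A)$ with itself, using $\langle c_k|c_i\rangle=[c_i=c_k]$. ∎

## 7 Translating Qafny Operations

### 7.1 The Translation

Take a fresh array variable $A$, and a separate fresh array variable $W$ for each conditional in the program. An assertion $\varphi$ translates to

$$\widehat\varphi=\varphi[D(A)/\psi].$$

This is a classical array formula, since $D(A)[c]=\sum_{i<|A|}[c_i=c]\,z_i$.

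The translation $\widehat\mu$ of a program keeps skip, assignments, sequences and loops. It replaces the quantum constructs as follows:

$$
\begin{array}{ll}
\eta\leftarrow op: & A:=\mathtt{apply}_U(A)\\[3pt]
\mathtt{if}\,(b)\,\mu: & W:=\mathtt{apply}_{\Pi_{\neg b}}(A);\ \ A:=\mathtt{apply}_{\Pi_b}(A);\ \ \widehat\mu;\ \ A:=\mathtt{concat}(W,A)\\[3pt]
r,x:=\mathtt{measure}(\eta): & \mathtt{havoc}\ x;\ \ A:=\mathtt{apply}_{M_x}(A);\ \ r:=\mathtt{norm}(A);\\
& \mathtt{assume}\ r>0;\ \ A:=\mathtt{apply}_{S_r}(A)
\end{array}\tag{4}
$$

**Lemma 7.1 (True Means Valid).** The triple $\{\varphi\}\,\mu\,\{\varphi'\}$ is true if and only if $\{\widehat\varphi\}\,\widehat\mu\,\{\widehat{\varphi'}\}$ is valid.

*Proof.* Say that a source state and a target state *match* if they agree on the classical variables, $\psi=D(A)$, and $w=D(W)$ for each conditional currently being executed. In matching states, $\varphi$ and $\widehat\varphi$ have the same truth value, as do $\varphi'$ and $\widehat{\varphi'}$.

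The programs (2) and (4) correspond command by command. By Lemma 6.1, corresponding assignments take matching states to matching states. So does havoc, when both sides choose the same value. Loop tests and assume read only classical variables, so they agree. Thus, from matching initial states, every run of either program has a counterpart in the other with a matching final state.

Every initial target state matches a source state. Since $D$ is onto, every initial source state matches a target state. Hence a run violating either triple yields a run violating the other. ∎

### 7.2 Translation Completeness and Soundness

In the following theorems, $\mu$ is any well-typed program of Section 4.1, and assertions and derivability are those of Section 4.2. Put $P=\widehat\varphi$, $e=\widehat\mu$ and $Q=\widehat{\varphi'}$.

**Theorem 7.2 (Translation Completeness).** If Qafny derives $\{\varphi\}\,\mu\,\{\varphi'\}$, then $\{P\}\,e\,\{Q\}$ is valid. It is also derivable in Hoare logic.

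*Proof.* Validity follows from Lemmas 5.2 and 7.1.

For derivability, take the derivation constructed in Lemma 5.2. Translate its programs, and replace $\psi$ by $D(A)$ and each $w$ by the corresponding $D(W)$. Substitution preserves true implications, so the classical axioms and rules become instances of themselves. For a gate or a measurement, push the post-condition backwards through (4) with the Hoare axioms. By Lemma 6.1, the result is equivalent to the translated pre-condition. For If, the same lemma shows that the first two assignments establish the translated pre-condition of the premise. It also shows that the last assignment leads from the translated post-condition of the premise to that of the conclusion. Sequencing and consequence join these pieces. ∎

**Theorem 7.3 (Translation Soundness).** If $\{P\}\,e\,\{Q\}$ is valid, then $\{\varphi\}\,\mu\,\{\varphi'\}$ is true and Qafny derives it.

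*Proof.* Apply Lemma 7.1 and then Lemma 5.2. ∎

The statement in [1] asks for a derivation with conditions equivalent to $\varphi$ and $\varphi'$. Here they are $\varphi$ and $\varphi'$ themselves.

As in [1], sizes are symbolic. A bound such as $2^{|\eta|}$ is one expression, and an oracle is given by its expressions $f$ and $g$.

**Theorem 7.4 (Translation Size).**

1. Each statement of $\mu$ contributes at most five statements to $e$, apart from those of its sub-statements, and $|e|=O(|\mu|)$.
2. $|P|=O(|\varphi|)$ and $|Q|=O(|\varphi'|)$.
3. Each aggregate assignment $X:=E$ in $e$ is implemented by one loop that handles one entry at a time. For every assertion $R$, the implementation has a Hoare derivation from $R[E/X]$ to $R$ whose size is linear in that of the triple $\{R[E/X]\}\,X:=E\,\{R\}$. Every other atomic statement needs one axiom.

*Proof.* (1) A gate gives one statement and a measurement gives five. A conditional gives three, or four with a comparison guard. Each is a fixed template containing a bounded number of copies of the source expressions. Counting the primitives of [1] separately raises the maximum to six, still below the bound of eleven stated there.

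(2) Unfolding (3) copies each constituent once and adds a fixed amount of text. Replacing $\psi$ by the fixed term $D(A)$ costs a constant factor.

(3) Number the pairs $(i,k)$ by a single index $l$, using quotient and remainder. Then $E$ has the form $[\,G(l):l<N,\ B(l)\,]$ or $\sum_{l<N}G(l)$. For concatenation, $N=|W|+|A|$, and $G(l)$ is $W[l]$ if $l<|W|$ and $A[l-|W|]$ otherwise.

Let $E_l$ be this term with its range cut off at $l$. Then $E_0$ is the empty array or zero, and $E_N=E$. Moreover $E_{l+1}=h(E_l,l)$, where $h$ appends at most one entry or adds one number. With $Y$ and $l$ fresh, implement the assignment by

$$Y:=E_0;\quad\mathtt{for}\ l\in[0,N)\ \{Y:=h(Y,l)\};\quad X:=Y .$$

Use the invariant $R[E/X]\wedge Y=E_l$. The first assignment establishes it for $l=0$. The recurrence preserves its second conjunct, and its first conjunct mentions neither $Y$ nor $l$. At $l=N$ it implies $R[Y/X]$, so the last assignment establishes $R$. This derivation has a fixed number of steps, each of linear size. ∎

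## 8 Related Work

***Qafny and Its Translations.*** Li et al. [2] introduced Qafny and its view of quantum operations as operations on arrays of basis-kets. They also prove soundness and relative completeness theorems for their proof system. Lemma 5.2 is a result of that kind, proved here directly for the rules at hand. Cheng et al. [3] develop the compilation to Dafny. The three translation theorems are formulated in [1], and the filter-and-concatenate and filter-and-rescale patterns in (4) are taken from there. Our contribution is the shorter proof and the correction of the translation.

***Quantum Proof Systems.*** Chadha, Mateus and Sernadas [8] reason about quantum programs with assertions on amplitudes. The closest precedent for Section 5 outside Qafny is the logic of deterministic assertions of Sun et al. [9]. It treats measurement through its possible outcomes, as we do, and is proved complete using infinite conjunctions for loops. Ying and Zhang [10] give a sound and relatively complete logic for circuits with quantum conditionals.

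***Symbolic Representations.*** Uncollected sums of kets also underlie Amy's path sums [11]. Defining a linear map on basis vectors and extending it to weighted collections, as $\mathtt{apply}_K$ does, is familiar from functional programming [12]. Amplitudes are encoded for classical solvers in symQV [13] and in the theory of Cartesian arrays [14].

***Classical Proof Systems.*** Lemma 7.1 is an instance of Hoare's method for proving data representations correct [5]. The use of definable sets of states as intermediate assertions is due to Cook [6].

## 9 Conclusion, Future Work, and Limitations

For the rules of Section 4 and the corrected translation, Qafny derivability, quantum truth and classical validity coincide. All the array reasoning reduces to three identities about $D$ and one loop invariant.

Derivability is relative to the true implications between assertions, and the assertions built in Lemma 5.2 quantify over arrays. Something beyond plain state predicates is unavoidable. If a loop measures halves of several Bell pairs into the same variable, the classical variables no longer determine the remaining quantum state, so no separating conjunction of formulas $\eta\mapsto q$ is an invariant. Lemma 7.1, which justifies trusting a classical verdict, does not need this expressive power.

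The size bounds concern the generated conditions and say nothing about solver time. Our comparison with [1] concerns its printed text; we have not examined its Rocq development. Mechanizing the present proof and relating it to the compiler of [3] remain future work.
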